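\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\simsh}{\mathrm{sim}_{\mathsf{sh}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{SparseHash revisited: a short proof and a correction of the Jaccard embedding theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary sketches make it possible to compare large sets without storing them. For the sketch known as SparseHash, Valsesia, Fosson, Ravazzi, Bianchi and Magli stated an explicit number of measurements that preserves all Jaccard coefficients in a finite family. Their statement is false for some parameters. In this letter, we prove a corrected theorem from one identity and one Chernoff bound. For every choice of parameters, it is stronger than the tail bound reached in the original appendix. It also gives the original statement, with all its constants, whenever an explicit parameter $R$ is at most $7.68$, which includes the recommended design. For $R\geq 8.3$, we show that the stated number of measurements does not always guarantee that the estimate is defined with the claimed probability.
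\end{abstract}

\section{Introduction}\label{sec:intro}
Many retrieval tasks come down to measuring the overlap of two sets $S$ and $T$ by their Jaccard coefficient $|S\cap T|/|S\cup T|$. When the sets are large, this has to be done from short summaries. SparseHash \cite{icme,source} regards a set as the support of a vector, multiplies the vector by a random matrix with $m$ rows and density $\gamma$, and records which outputs vanish.

The main theorem about this method is \cite[Theorem 1]{source}. It concerns $N$ vectors with support sizes in $[k_{\min},k_{\max}]$, and parameters $\epsilon>0$ and $\beta>2$. It asserts that, if
\begin{equation}\label{eq:original}
m>32\,\frac{\log 4+\beta\log N}{D\,\epsilon^2},
\qquad D:=\gamma^2k_{\min}^2\e^{-\gamma k_{\max}},
\end{equation}
then the probability that some estimated coefficient has error greater than $\epsilon$ is at most $N^{-\beta+2}$.

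This assertion cannot be proved without restriction, because it is false in general. A union of two supports can have $2k_{\max}$ elements, and \eqref{eq:original} does not supply enough rows that miss such a union. We therefore prove the statement with $D$ replaced by a quantity $\kappa$ that accounts for unions (Theorem~\ref{thm:main}). The correction gives up very little. Set
\[
R:=D\,(1-\gamma)^{-2k_{\max}}.
\]
If $R\leq(\log 16)^2=7.687\ldots$, then $\kappa\geq D$, and the original statement follows unchanged (Corollary~\ref{cor:original}). If $R\geq 8.3$ and an undefined estimate counts as a failure, the original statement fails for some $\epsilon<2$ and some $\beta$. It also has counterexamples that do not depend on this convention (Proposition~\ref{prop:false}).

The proof is short because one plus the estimate is a ratio of estimated cardinalities, and this ratio never exceeds $2$. Relative errors in the cardinalities then bound the final error deterministically, and only a single binomial variable remains to be studied.

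Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:sh} recalls the embedding. Section~\ref{sec:theory} contains the results, with the whole proof of the theorem. Two numerical examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}
The only earlier argument for the theorem that we know is the one in \cite{source}, which refines a proposition of \cite{icme}. It starts from Hoeffding's inequality and carries tail bounds through a product, a quotient, two logarithms and a second quotient, using four lemmas and two corollaries. We use none of them. In fact, the logarithm step \cite[Lemma 4]{source} is invalid. If $X$ is uniform on $\{1/2,3/2\}$, then $|X-1|>0.6$ never occurs, whereas $|\log X|>0.6$ has probability $1/2$.

Our ingredients are classical. Estimating a cardinality from the logarithm of a fraction of zeros is the linear counting method of Whang, Vander-Zanden and Taylor \cite{whang}; sparsity estimation with sparse matrices is studied in \cite{bioglio,ravazzi}. Such estimates have been combined by inclusion--exclusion for Bloom filters \cite{broder}, chemical fingerprints \cite{swamidass} and BinSketch \cite{pratap}. The last work analyzes inner products for a different sketch and leaves out the analysis of its Jaccard estimate. The reduction of Jaccard estimation to three cardinality estimates is also standard, see, e.g., \cite[Appendix D]{liu}.

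The tail bound uses Chernoff's method \cite{chernoff}. To evaluate its exponent we use a special case of an inequality of Alzer \cite{alzer}, which we reprove by the equal-area comparison familiar from P\'olya's bound for the Gaussian integral \cite{polya}. Our contribution is the resulting short proof, with the constants of \cite{source}, and the description of where the original statement holds.

\section{SparseHash}\label{sec:sh}
Fix $\gamma\in(0,1)$. The entries of $A\in\R^{m\times n}$ are independent. Each is zero with probability $1-\gamma$ and is otherwise drawn from a continuous distribution. For nonzero $u,v\in\R^n$, denote the supports by $S_u,S_v$, their union by $U$, and their Jaccard coefficient by $J_{u,v}$.

For $W\subseteq\{1,\dots,n\}$, let $Z_W$ be the number of rows of $A$ that vanish on $W$. By continuity of the distribution, almost surely $(Au)_i=0$ exactly when row $i$ vanishes on $S_u$. Thus $Z_{S_u}$ and $Z_{S_v}$ count the zeros of the two sketches, and $Z_U$ counts their common zeros. The similarity index of \cite{source} is
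\begin{equation}\label{eq:index}
\simsh(Au,Av)=\frac{\log\big(Z_{S_u}Z_{S_v}/(mZ_U)\big)}{\log(Z_U/m)}.
\end{equation}
It is defined precisely when $0<Z_U<m$.

Put
\[
\lambda:=-\log(1-\gamma)\geq\gamma,\qquad
\ell_W:=\lambda|W|,\qquad
\hat\ell_W:=-\log(Z_W/m)\in[0,\infty].
\]
Then $Z_W$ is binomial with parameters $m$ and $\e^{-\ell_W}$. Inclusion--exclusion and \eqref{eq:index} give
\begin{equation}\label{eq:ratios}
1+J_{u,v}=\frac{\ell_{S_u}+\ell_{S_v}}{\ell_U},
\qquad
1+\simsh(Au,Av)=\frac{\hat\ell_{S_u}+\hat\ell_{S_v}}{\hat\ell_U}.
\end{equation}
Both $\ell_W$ and $\hat\ell_W$ are nondecreasing in $W$, so \emph{both ratios lie in $[0,2]$} whenever the index is defined.

\section{Analytical results}\label{sec:theory}
Let $\mathcal X_N\subset\R^n$ consist of $N$ vectors with support sizes in $[k_{\min},k_{\max}]$, where $1\leq k_{\min}\leq k_{\max}$ are integers. Let $B_\epsilon$ be the event that, for some $u,v\in\mathcal X_N$, the index is undefined or $|\simsh(Au,Av)-J_{u,v}|>\epsilon$. By \eqref{eq:ratios}, an error greater than $2$ is impossible, so we consider $0<\epsilon<2$.

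\subsection{Jaccard coefficient}
The function $h(x):=\min\{x^2,8\}\,\e^{-x}$ increases on $[0,2]$ and decreases on $[2,\infty)$. Define
\[
s:=\lambda k_{\min},\qquad t:=\lambda k_{\max},\qquad
\kappa:=\min_{s\leq x\leq 2t}h(x)=\min\{h(s),h(2t)\}.
\]

\begin{theorem}\label{thm:main}
For all $m,n\geq1$ and $0<\epsilon<2$,
\begin{equation}\label{eq:main}
\PP(B_\epsilon)\leq N(N+1)\,\e^{-m\kappa\epsilon^2/32}.
\end{equation}
In particular, for $\beta>2$,
\[
m>32\,\frac{\log4+\beta\log N}{\kappa\,\epsilon^2}
\quad\Longrightarrow\quad
\PP(B_\epsilon)\leq N^{-\beta+2}.
\]
\end{theorem}

\begin{proof}
Let $\theta:=\sqrt{1-\epsilon/2}$, and call a nonempty set $W$ \emph{good} if $\theta\ell_W<\hat\ell_W<\ell_W/\theta$.

Suppose that $S_u$, $S_v$ and $U$ are good. Then the index is defined, and the smaller ratio in \eqref{eq:ratios} is at least $\theta^2$ times the larger. The larger is at most $2$, so they differ by at most $2(1-\theta^2)=\epsilon$.

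There are at most $N(N+1)/2$ supports and unions of two supports, and each has $\ell_W\in[s,2t]$. By the union bound, \eqref{eq:main} follows once we show that
\begin{equation}\label{eq:one}
\PP(W\text{ is not good})\leq2\,\e^{-mh(\ell_W)\epsilon^2/32}.
\end{equation}

Drop the subscript $W$ and let $\mu:=m\e^{-\ell}$. For real $\delta$, we have
$\mathbb E\,\e^{-\delta Z}=(1+\e^{-\ell}(\e^{-\delta}-1))^m\leq\exp(\mu(\e^{-\delta}-1))$.
Markov's inequality gives
\[
\PP\big(\delta Z\leq\delta\mu\e^{-\delta}\big)\leq\e^{-\mu F(\delta)},
\qquad
F(\delta):=1-(1+\delta)\e^{-\delta}=\int_0^\delta x\e^{-x}\,dx.
\]
The event on the left is $\{\hat\ell\leq\ell+\delta\}$ if $\delta<0$, and $\{\hat\ell\geq\ell+\delta\}$ if $\delta>0$. Put $b:=\min\{\ell/\sqrt8,1\}$, so that $\mu(b\epsilon/2)^2=mh(\ell)\epsilon^2/32$. It suffices to cover each tail with a $\delta$ for which $F(\delta)\geq(b\epsilon/2)^2$.

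\emph{Lower tail.} Take $\delta=-(1-\theta)\ell$, so that $\ell+\delta=\theta\ell$. Since $1-\theta\geq(1-\theta^2)/2=\epsilon/4$,
\[
F(\delta)=\int_0^{|\delta|}x\e^{x}\,dx\geq\frac{\delta^2}{2}\geq\frac{\ell^2\epsilon^2}{32}\geq(b\epsilon/2)^2.
\]

\emph{Upper tail.} Take $\delta=\ell\log(1/\theta)$, so that $\ell+\delta\leq\ell/\theta$. Now $F(\delta)$ is the integral of $\e^{-x-y}$ over the triangle $x,y\geq0$, $x+y\leq\delta$. The integrand is at least $\e^{-\delta}$ on this triangle and at most $\e^{-\delta}$ on the rest of the quadrant. Replacing the triangle by the square $[0,\delta/\sqrt2]^2$, which has the same area, can only decrease the integral. Hence
\[
\sqrt{F(\delta)}\geq1-\e^{-\delta/\sqrt2}
=1-(1-\epsilon/2)^{\ell/\sqrt8}
\geq1-(1-\epsilon/2)^b\geq b\epsilon/2,
\]
where the last step is Bernoulli's inequality for $0\leq b\leq1$.

This proves \eqref{eq:one} and \eqref{eq:main}. Under the stated condition on $m$, the right side of \eqref{eq:main} is at most $N(N+1)N^{-\beta}/4\leq N^{-\beta+2}$.
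\end{proof}

When $s$ and $t$ stay bounded away from $0$ and $\infty$, the theorem asks for $O(\beta\epsilon^{-2}\log N)$ measurements, independently of $n$. For arbitrary parameters, $s^2\e^{-t}\leq s^2\e^{-s}\leq\min\{s^2,1\}$, and therefore
\[
\kappa\geq\min\{s^2,8\}\,\e^{-2t}\geq s^2\e^{-3t}\geq\gamma^2k_{\min}^2(1-\gamma)^{3k_{\max}}.
\]
Thus the original statement always becomes true if $\e^{-\gamma k_{\max}}$ is replaced by $(1-\gamma)^{3k_{\max}}$.

For comparison, the appendix of \cite{source} arrives at the bound $8\exp(-m\epsilon^2s^2\e^{-12t}/32)$ for one pair, from which the sufficiency of \eqref{eq:original} does not follow. Theorem~\ref{thm:main} with $N=2$ gives the smaller bound $6\exp(-m\epsilon^2s^2\e^{-3t}/32)$.

\subsection{The original number of measurements}
We now compare $\kappa$ with $D$. Recall that $R=D\e^{2t}$.

\begin{corollary}\label{cor:original}
Suppose that $R\leq(\log16)^2$, which is automatic if $(1-\gamma)^{k_{\max}}\geq1/4$. Then, for every $\epsilon>0$ and $\beta>2$, condition \eqref{eq:original} implies
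\[
\PP\Big[\bigcup_{u,v\in\mathcal X_N}\big\{|\simsh(Au,Av)-J_{u,v}|>\epsilon\big\}\Big]\leq N^{-\beta+2}.
\]
For $\epsilon<2$, the bound also holds with undefined indices counted as failures.
\end{corollary}

\begin{proof}
The displayed event is empty for $\epsilon\geq2$, so it suffices to show that $\kappa\geq D$. Since $\gamma k_{\min}\leq s$ and $h$ increases on $[0,2]$,
\begin{equation}\label{eq:mono}
h(x)\geq h(\gamma k_{\min})\geq D\qquad\text{whenever }s\leq x\leq2.
\end{equation}
Note that $\log16<\sqrt8$. If $t\leq\log4$, that is, $(1-\gamma)^{k_{\max}}\geq1/4$, then $h(2t)=4\e^{-t}h(t)\geq D$. In this case we also have $R\leq h(t)\e^{2t}=t^2\e^t\leq(\log16)^2$. If $t>\log4$, then $h(2t)\geq(\log16)^2\e^{-2t}\geq D$ by hypothesis. Finally, $h(s)\geq D$ follows from \eqref{eq:mono} if $s\leq2$, and from $h(s)\geq h(2t)$ if $s>2$.
\end{proof}

The next result shows that a restriction is necessary. It plays no part in the proofs above and is verified in the Appendix.

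\begin{proposition}\label{prop:false}
Let $N=2$, let the two supports be disjoint and of size $k_{\max}$, and let $m$ be the least integer satisfying \eqref{eq:original}.
\begin{itemize}
\item[(a)] If $0<\epsilon<2$ and $R\epsilon^2\geq33.1$, then $\PP(B_\epsilon)>N^{-\beta+2}$ for all sufficiently large $\beta$. Such an $\epsilon$ exists whenever $R\geq8.3$.
\item[(b)] Fix $\gamma$, and let $\beta=3$ and $k_{\min}=k_{\max}=k$. If $k$ is large enough, then for all sufficiently small $\epsilon$ the index is defined and has error greater than $\epsilon$ with probability above $0.9$, although $N^{-\beta+2}=1/2$.
\end{itemize}
\end{proposition}

\section{Numerical examples}\label{sec:examples}
For supports of a common size $k$, the design recommended in \cite{source} is $(1-\gamma)^k=1/2$. Corollary~\ref{cor:original} applies, and $\kappa=(\log2)^2/2$. Hence $m\geq134\,(\log4+\beta\log N)/\epsilon^2$ measurements suffice, whatever the value of $k$.

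For a concrete failure of \eqref{eq:original}, take two disjoint supports of size $10$, with $\gamma=\epsilon=1/2$ and $\beta=3$. The threshold in \eqref{eq:original} is below $2700$, so $m=3000$ is admissible. However, $\PP(Z_U>0)\leq3000\cdot2^{-20}<0.003$. The index is therefore undefined with probability above $0.997$.

\section{Conclusion}\label{sec:conclusion}
Writing the SparseHash index in terms of a bounded ratio of estimated cardinalities reduces its analysis to the two tails of a binomial variable. This gives a guarantee for all densities and support sizes, and recovers the theorem of \cite{source} with its constants for $R\leq(\log16)^2$. As a bound on $\PP(B_\epsilon)$ for all $\epsilon\in(0,2)$, that theorem fails for $R\geq8.3$. We have not decided the narrow interval in between, nor the exact range of validity of \eqref{eq:original} for each fixed $\epsilon$.

\appendix
\section{Appendix}
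\subsection{Proof of Proposition \ref{prop:false}}
Write $q:=\e^{-t}=(1-\gamma)^{k_{\max}}$. A row vanishes on each of the two supports independently with probability $q$. Moreover, $J_{u,v}=0$ and $R=D/q^2$.

(a) The hypothesis gives $R>8>(\log16)^2$, so $q<1/4$ by the first sentence of Corollary~\ref{cor:original}. By convexity,
\[
-\log(1-q^2)\leq16\log(16/15)\,q^2<1.033\,q^2.
\]
Since $m\leq1+32(\beta+2)(\log2)/(D\epsilon^2)$, we obtain
\[
\PP(B_\epsilon)\geq\PP(Z_U=0)=(1-q^2)^m\geq\frac{15}{16}\,2^{-\alpha(\beta+2)},
\qquad
\alpha:=\frac{32\cdot1.033}{R\epsilon^2}<1.
\]
This exceeds $2^{-\beta+2}$ for all large $\beta$.

(b) Let $\xi_i$ and $\eta_i$ be the indicators that row $i$ vanishes on $S_u$ and on $S_v$, each divided by $q$. These variables are independent, with mean $1$ and variance $(1-q)/q$. With bars denoting averages over the rows, \eqref{eq:index} reads
\[
\simsh(Au,Av)=\frac{\log\overline{\xi\eta}-\log\bar\xi-\log\bar\eta}{2t-\log\overline{\xi\eta}}.
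\]
Fix $k$ and let $\epsilon\to0$, so that $m\to\infty$. The index is defined with probability tending to $1$, and the denominator tends to $2t$ in probability. Each of the three averages is $1+O_{\PP}(m^{-1/2})$, so Taylor's formula shows that the numerator is
\[
\frac1m\sum_{i=1}^m(\xi_i-1)(\eta_i-1)+O_{\PP}(1/m).
\]
By the central limit theorem and Slutsky's lemma, $\sqrt m\,\simsh(Au,Av)$ converges in law to $\sigma G$, where $G$ is standard normal and $\sigma=(1-q)/(2tq)$.

We also have $m\epsilon^2\to32(\log32)/D$. Hence the probability that the index is defined and has error greater than $\epsilon$ tends to $\PP(|G|>z_k)$, where $z_k>0$ and
\[
z_k^2=\frac{32\log32}{D\sigma^2}\leq128\,(\log32)\,\frac{\lambda^2}{\gamma^2}\,\frac{q}{(1-q)^2}.
\]
The inequality uses $D\geq\gamma^2k^2q$ and $t=\lambda k$. As $k\to\infty$, we have $q\to0$ and $z_k\to0$, so $\PP(|G|>z_k)>0.9$ for all large $k$. \qed

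\end{document}
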